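# Polynomial-Time Reinforcement Learning with Rich Observations: Determinism Suffices and Linearity Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time needed to learn a decision process with rich observations, few hidden states and a realizable optimal value function $Q^\star$. When hidden transitions are stochastic, we prove that no polynomial-time algorithm exists under standard noisy parity assumptions, even if $Q^\star$ is exactly linear in known features. The hard instances have polynomial sample complexity and require no exploration. Under the sparse noisy parity assumption, a constant number of hidden states and actions defeats any given polynomial running time. When hidden transitions are deterministic, we reduce reinforcement learning to well-specified regression, for every function class. This gives a polynomial-time algorithm for linear $Q^\star$ with no oracle, gap or completeness assumption.

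## 1 Introduction

In practice, value-based reinforcement learning (RL) is a loop around a regression solver. Suppose that the solver is reliable, that its function class contains $Q^\star$, and that the observations come from a handful of hidden states. Is that enough to find a good policy quickly?

Krishnamurthy, Agarwal and Langford [1] formalized this setting. They showed that with deterministic hidden transitions, polynomially many episodes suffice. Their algorithm enumerates the function class. They asked whether stochastic transitions can be handled, and whether learning can be made computationally efficient.

Jiang et al. [2] answered the first question with a polynomial sample bound. For the second, Dann et al. [3] gave an algorithm for deterministic transitions that relies on cost-sensitive classification and constrained optimization oracles. Why does this not settle the matter?

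The classification problem is NP-hard even for linear predictors, so their algorithm does not run in polynomial time for the most basic function class. For stochastic transitions they showed that the algorithm of [2] is intractable, which leaves room for other algorithms. The known computational lower bounds for linear $Q^\star$ [4, 5] use exponentially many states.

This paper makes two contributions.

1. **A lower bound for stochastic transitions.** With $K$ actions, $M$ hidden states per layer, horizon $H$ and $Q^\star$ linear in $d$ features, a $\mathrm{poly}(K,M,H,d)$-time learner would solve learning parity with noise far faster than any known method. Under the sparse version of that assumption, even time $C(K,M)\cdot\mathrm{poly}(d,H)$ is impossible, for every function $C$.
2. **An algorithm for deterministic transitions.** Under exactly the assumptions of [1], RL reduces in polynomial time to regression. The regression method may be improper, and it need only work when its model is exactly correct.

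For linear $Q^\star$, the picture is now as follows.

| | Few hidden states | Unrestricted states |
|---|---|---|
| Deterministic transitions | **Polynomial time (Theorem 2)** | Hard [4] |
| Stochastic transitions | **Hard (Theorem 1)** | Hard [4] |

So each of the two goals set in [1] can be met separately, but under our hardness assumptions they cannot be met together.

## 2 The Model

### 2.1 Basic Definitions

We use the model of [1]. There are $H$ layers, each with at most $M$ hidden states, and there are $K$ actions. In state $s$, an observation and a reward vector $(x,r)$ are drawn from a distribution $D_s$. The learner sees $x$, chooses $a$, receives $r(a)$, and moves to a state $s'\sim\Gamma(s,a)$ in the next layer. It never sees $s$. Rewards are nonnegative, and under every policy their sum is at most $1$ almost surely.

Write $\bar r_s(x,a)$ for the mean of $r(a)$ given $s$ and $x$. With $V^\star=0$ after the last layer, define
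$$
Q^\star_s(x,a)=\bar r_s(x,a)+\mathbb E_{s'\sim\Gamma(s,a)}V^\star(s'),\qquad V^\star(s)=\mathbb E_{x\sim D_s}\max_a Q^\star_s(x,a).
$$
Let $V(s,\pi)$ be the expected return of a policy $\pi$ started at $s$. We drop the state when averaging over the initial distribution. Policies may use the history.

A learner interacts in episodes from the initial distribution. Its running time also bounds the time needed to execute its output policy for one episode.

### 2.2 Main Assumptions

The first assumption combines Assumptions 1 and 2 of [1]. The second is used only by our algorithm.

**Assumption 1 (Reactive realizability).** A known class $\mathcal F$ of $[0,1]$-valued functions contains some $f^\star$ with $Q^\star_s(x,a)=f^\star(x,a)$ for all $s$, all $a$ and $D_s$-almost every $x$.

**Assumption 2 (Deterministic transitions).** The initial state is fixed, and each $\Gamma(s,a)$ is a point mass. Observations and rewards may still be random.

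An instance is **linear** if $f^\star(x,a)=\langle\theta_h,\phi(x,a)\rangle$ in layer $h$. Here $\phi(x,a)\in\mathbb R^d$ is known, $\|\phi(x,a)\|_2\le1$ and $\|\theta_h\|_2\le\sqrt d$. An instance is a **Block MDP** if different hidden states emit disjoint sets of observations.

**Regression.** A regression algorithm $\mathrm{Reg}$ for $\mathcal F$ receives an accuracy $\alpha$ and $n_{\rm reg}(\alpha)$ independent examples $((x,a),y)$. The pairs $(x,a)$ come from an arbitrary distribution on one layer, and $y\in\{0,1\}$. If $\mathbb E[y\mid x,a]=f(x,a)$ for some $f\in\mathcal F$, then with probability at least $3/4$ it returns a $[0,1]$-valued $\hat f$ with $\mathbb E(\hat f-f)^2\le\alpha^2$. On other inputs its output is arbitrary. Running $\mathrm{Reg}$ and evaluating $\hat f$ each take time at most $t_{\rm reg}(\alpha)\ge n_{\rm reg}(\alpha)$.

**Noisy parity.** A *key* is a tuple $w=(w^1,\dots,w^k)$ of functions $w^t:[m]\to\{\pm1\}$. For $i\in[m]^k$, put $w(i)=(w^1(i_1),\dots,w^k(i_k))$. Let $\chi(z)=\prod_t z_t$.

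A *planted sample* is $(i,\chi(w(i))\,e)$, where $i$ is uniform and the independent sign $e$ equals $-1$ with probability $1/20$. A *null sample* is $(i,y)$, where $y$ is an independent fair sign.

Let $\mathcal W$ be an efficiently samplable group of keys under pointwise multiplication. An algorithm *decides* noisy parity over $\mathcal W$ if it tells planted samples from null samples with probability at least $2/3$, for every $w\in\mathcal W$. Either of the following hypotheses suffices for hardness.

**Hypothesis S (Sparse noisy parity).** There is $\kappa>0$ such that, for every sufficiently large constant $k$, no $\mathrm{poly}(m)$-time algorithm decides noisy parity over all keys from $m^{\kappa k}$ samples.

This is the noisy $k$-XOR conjecture, believed for every $\kappa<1/2$; see [6, 7, 8] for its origins and supporting evidence. The usual formulation implies our $k$-partite one: split the variables into $k$ groups and keep the constant fraction of constraints that meet each group once.

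**Hypothesis L (Learning parity with noise, LPN).** LPN in dimension $L$ with noise rate $1/20$ cannot be decided in time $2^{O(L^{2/3})}$.

The best known running time is $2^{O(L/\log L)}$ [9]. LPN in dimension $ku$ is noisy parity with $[m]=\mathbb F_2^u$, over the group of keys whose components are characters of $\mathbb F_2^u$.

### 2.3 Connections to Other Models and Techniques

**Linear value functions.** With unrestricted states, linear $Q^\star$ is statistically insufficient [10]. Kane et al. [4, 5] proved computational hardness when $V^\star$ is also linear, by making the states the assignments to a Boolean formula. Our instances have few states and hide a secret in the observations.

Polynomial-time algorithms are known under other conditions. These include fully deterministic systems [11], a gap together with a variance condition [12], Bellman completeness [13, 14], and linearity of every policy's value function with deterministic dynamics [15]. None of them is implied by Assumptions 1 and 2.

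**Block MDPs with a decoder class.** Efficient reductions are known when the learner has a class containing the map from observations to hidden states [16, 17, 18]. Golowich, Moitra and Rohatgi [19] showed that regression over such a class suffices for deterministic dynamics. For stochastic dynamics they gave a cryptographic separation between regression and *reward-free* exploration, and an oracle separation for reward maximization. Rohatgi and Foster [18] gave a further cryptographic separation for exploration in low-rank MDPs.

These are the closest results in spirit to ours. We assume only a value class, and our lower bound concerns reward maximization with linear functions, with no oracle involved.

**Error amplification.** Geometric growth of error across layers drives several statistical lower bounds [20, 21, 22]. We use geometric growth in instances that are statistically easy.

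**Hardness of supervised learning.** Kalai et al. [23] connected noisy parity to agnostic learning of halfspaces. Encoding a constraint by the indices of its variables, so that the secret becomes a weight vector, appears in the work of Daniely and Vardi [24]. We also use the Chebyshev approximation of AND due to Nisan and Szegedy [25]. Our new step is to turn a hard agnostic problem into an exactly realizable sequential one.

**State equality tests.** Depth-first search with an equality test comes from [1]. Dann et al. [3] added locally stored values and studied a two-sample test. We keep this structure and build the test from well-specified regression.

## 3 The Results

### 3.1 The Lower Bound

Call a learner *successful* on a family of instances if, on each of them, it returns a policy of value at least $V^\star-1/20$ with probability at least $2/3$.

**Theorem 1 (Hardness).** For all $k,H\ge1$ and $m\ge2$ there is a family of linear Block MDPs with a common feature map and
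$$
K=4^k,\qquad M=2\cdot4^k,\qquad m\le d\le(2km)^{10\sqrt k},\qquad \theta_h\in\{\pm1\}^d,
$$
that has the following properties.

1. Initially, and after every state and action, the next observation has density between $1/10$ and $19/10$ with respect to the uniform distribution on its layer.
2. Suppose a successful learner uses $n\ge1$ episodes and time $T$, and $(n+4000)(5/6)^H\le1/8$. Then noisy parity over any $\mathcal W$ can be decided from $O(H^2n)$ samples in time $\mathrm{poly}(T,H,d,2^k)$.

**Corollary 1.** Consider learners for linear Block MDPs.

* **(a)** Under Hypothesis S, no successful learner runs in time $C(K,M)\,(dH)^c$, for any function $C$ and constant $c$. More precisely, for each large fixed $k$, every polynomial-time successful learner needs more than $d^{\kappa\sqrt k/20}$ episodes for infinitely many $d$.
* **(b)** Under Hypothesis L, no successful learner runs in time $\mathrm{poly}(K,M,H,d)$.

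The proofs are in Appendix A.

The obstruction is purely computational. There are at most $2^{dH}$ candidate value functions, so [2] learns these instances from $\mathrm{poly}(K,M,H,d)$ episodes.

Exploration is also not the obstruction. By property 1, the observation distributions of any two policies are within a factor of $19$ of each other. The lower bound applies in particular to offline learning from uniformly random actions. Such data satisfy the finite-horizon form of the coverage condition under which Xie and Jiang [26] proved realizability statistically sufficient.

**Intuition for the lower bound.** The function $Q^\star$ is an immediate reward plus a continuation value. We make the reward a noisy parity, which an efficient learner cannot predict. We then choose the continuation value to cancel the nonlinear part of that reward.

The learner must not see this cancellation. We therefore use two distributions over next states, with different optimal values but computationally indistinguishable observations. Varying the probabilities of these two distributions adjusts the continuation value invisibly.

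Their difference in value has to come from somewhere, and it comes from the same construction one layer later. The main point is that each layer *creates a larger difference than it consumes*, by a factor of at least $6/5$. A constant difference at the first layer therefore needs only an exponentially small difference at the last, where it is hidden by reward noise.

### 3.2 The Algorithm

Now suppose transitions are deterministic. A path $p$ is a sequence of actions from the initial state, and we identify it with the state it reaches. We write $p\circ a$ for its extension by $a$, and $\mathbb E_p$ for expectation under $D_p$.

Set
$$
\eta=\frac{\epsilon}{22KH},\qquad \alpha=\frac\eta2,\qquad n=\max\{n_{\rm reg}(\alpha),\lceil1/\alpha\rceil\},\qquad R=\lceil\log_2(4M^2K^2H/\delta)\rceil.
$$
To *estimate* a mean is to average over enough fresh episodes to obtain additive error $\eta^2$. The algorithm calls Learn on the empty path $\varnothing$ and returns $\pi_\varnothing$.

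> **Candidates$(p,q,a)$**
>
> For each pair $u,v\in\{0,\frac1{4n},\frac2{4n},\dots,1\}$, repeat $R$ times:
> 1. Collect $n$ examples. For each, follow $p$ or $q$ according to a fair coin, observe $x$, play $a$ and receive $r$.
> 2. Give the example a Bernoulli label. Its mean is $\min\{1,r+u\}$ if the path was $p$, and $\min\{1,r+v\}$ if it was $q$.
> 3. Run $\mathrm{Reg}$ to obtain $\hat f$, and add $x\mapsto\hat f(x,a)-v$ to the output list.

> **Match$(p,q)$**, for a stored path $q$
>
> 1. Starting from each of $p$ and $q$, estimate the means of:
>    * $|g(x)-\hat r_q(x,a)|$, for every $a$ and every $g\in\text{Candidates}(p,q,a)$;
>    * $G_q(x)$;
>    * the return of $\pi_q$.
> 2. Accept if every pair of estimates differs by at most $2\eta$.

> **Learn$(q)$**
>
> 1. For each $a$, let $\hat r_q(\cdot,a)$ be the member of $\text{Candidates}(q,q,a)$ with the smallest estimated squared error for predicting $r(a)$ at $q$.
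> 2. If $q$ is in the last layer, set every $U_q(a)=0$. Otherwise, for each $a$:
>    * Let $q_a$ be a stored path in the next layer for which $\text{Match}(q\circ a,q_a)$ accepts. If there is none, call $\text{Learn}(q\circ a)$ and put $q_a=q\circ a$.
>    * Set $U_q(a)=\hat G_{q_a}+13K\eta$, clipped to $[0,1]$.
> 3. Put $G_q(x)=\max_a\{\hat r_q(x,a)+U_q(a)\}$, and let $\hat G_q$ be an estimate of $\mathbb E_qG_q$.
> 4. Let $\pi_q$ play a maximizing action $a$ and then continue with $\pi_{q_a}$. Store $q$ and these quantities.

**Intuition for Candidates.** At a fixed path, $f^\star(\cdot,a)$ differs from the mean reward by one unknown number, $V^\star(p\circ a)$. Substituting an estimate of that number would misspecify the regression problem. We instead try every value on a grid so fine that, for some guess, the whole sample is likely to coincide with a correctly labeled one. Comparing two paths needs only two guesses at a time.

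**Intuition for Match.** We do not know which candidate is correct, so we test all of them. Two paths to the same state pass every test. Conversely, passing the test for the correct candidate shows that the upper bound stored at $q$ is also valid at $p$. The last test shows that the stored policy transfers too.

### 3.3 The PAC Guarantee

**Theorem 2 (Reduction to regression).** Under Assumptions 1 and 2, for any $\epsilon,\delta\in(0,1)$, the algorithm returns a policy of value at least $V^\star-\epsilon$ with probability at least $1-\delta$. Its running time and number of episodes are
$$
\mathrm{poly}\Big(K,\ M,\ H,\ 1/\epsilon,\ \log(1/\delta),\ t_{\rm reg}\big(\tfrac{\epsilon}{44KH}\big)\Big).
$$

The proof is in Appendix B. The output policy remembers one of at most $M$ stored paths in each layer.

For linear functions, projected stochastic gradient descent followed by clipping is a $\mathrm{poly}(d,1/\alpha)$-time regression algorithm. This gives the following.

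**Corollary 2.** Linear instances with deterministic hidden transitions can be learned in time $\mathrm{poly}(K,M,H,d,1/\epsilon,\log(1/\delta))$.

Some regression assumption is necessary. Given a class $\mathcal G$ of $[0,1]$-valued functions, consider one-step problems with observation $(z,t)$, where $t$ is uniform on $[0,1]$. Action 1 has mean reward $g(z)$ for some $g\in\mathcal G$, and action 2 has reward $t$. One regression example simulates one episode.

Suppose a policy chooses action 1 at $z$ with probability $\hat g(z)$. The best such policy does so exactly when $t\le\hat g(z)$, and its regret at $z$ is $(\hat g(z)-g(z))^2/2$. An $\epsilon$-optimal policy therefore yields a predictor $\hat g$ with squared error at most $2\epsilon$, and $\hat g$ can be evaluated by sampling $t$.

## 4 Discussion

With few hidden states and a realizable value class, deterministic and stochastic transitions both permit polynomial sample complexity. Computationally they differ. The deterministic problem is as easy as regression, while the stochastic one is hard even for linear functions.

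Our lower bound is conditional and superpolynomial, but it is not exponential. Three questions remain.

1. Is there a polynomial-time algorithm for each *fixed* $K$ and $M$? Corollary 1 shows only that its exponent would have to grow.
2. Does hardness persist with two actions and polynomially many hidden states?
3. Does hardness persist with inverse-polynomial action gaps? The gaps in our instances shrink geometrically with depth.

## Appendix A. The Lower Bound

Products of sign vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We use the following form of the approximation in [25].

**Lemma 1.** Let $\ell=\lceil\sqrt{2k}\rceil$. There is a polynomial $A$ on $\{\pm1\}^k$ of degree at most $2\ell$ such that $A(\mathbf 1)=1$ and $0\le A(y)\le1/25$ for $y\ne\mathbf 1$.

*Proof.* Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set
$$
A(y)=\left(\frac{\mathsf T_\ell\big((2+\sum_ty_t)/k\big)}{\mathsf T_\ell(1+2/k)}\right)^2.
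$$
Clearly $A(\mathbf 1)=1$. For $y\neq\mathbf 1$, the argument in the numerator lies in $[-1,1]$, where $|\mathsf T_\ell|\le1$. On $[1,\infty)$ the function $\mathsf T_\ell$ is convex, with $\mathsf T_\ell(1)=1$ and $\mathsf T_\ell'(1)=\ell^2$. Hence $\mathsf T_\ell(1+2/k)\ge1+2\ell^2/k\ge5$. ∎

Define
$$
\beta=\max_{\chi(y)=-1}A(y)\le\frac1{25},\qquad \gamma=\frac9{10}\cdot\frac75\,(1-\beta)>\frac65,\qquad \Delta_h=\frac{\gamma^{1-h}}{10}.
$$

### A.1 The construction

An instance is specified by two keys $w_h,w'_h$ for each layer. We describe an episode using auxiliary signs $\sigma_h$, starting from $\sigma_1=+1$.

**States and observations.** In layer $h$, independently draw uniform $i,i'\in[m]^k$ and a sign $e$ that equals $-1$ with probability $1/20$. Put
$$
z=w_h(i),\qquad z'=w'_h(i'),\qquad b=\sigma_h\,\chi(z)\,e.
$$
The hidden state is $s=(z,z',b)$ and the observation is $x=(h,i,i',b)$.

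**Actions.** An action is a pair $a=(c,c')$ of vectors in $\{\pm1\}^k$, to be read as a guess of $(z,z')$. Define
$$
g=\mathbb 1[\chi(c)=b]\,A(zc),\qquad \psi=\chi(z'c'),\qquad \Lambda=g\,\Big(\frac25+A(z'c')\Big).
$$
All three are functions of $(s,a)$, and $0\le\Lambda\le7/5$.

**Rewards and transitions.** In a layer $h<H$, the reward is $\frac49\Delta_{h+1}(1+\xi)$, where $\xi$ is a random sign with mean $\frac9{10}g\psi$. Independently of $\xi$, we set $\sigma_{h+1}=+1$ with probability
$$
\lambda=\Lambda-\frac25g\psi=g\,\Big(A(z'c')+\frac25(1-\psi)\Big).\tag{1}
$$
In layer $H$, the reward is $1/2$ with probability $\frac12+2\Delta_{H+1}\Lambda$, and is $0$ otherwise.

**Lemma 2.** This is a Block MDP with $K=4^k$ actions and at most $2\cdot4^k$ hidden states per layer. Its total reward lies in $[0,1]$, and it has property 1 of Theorem 1.

*Proof.* If $c'=z'$, then $\lambda=g\in[0,1]$. Otherwise $0\le\lambda\le\frac1{25}+\frac45<1$. The probability in the last layer is also valid, because $\Delta_{H+1}<1/10$.

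The law of the next state depends only on $(s,a)$. Given $s$ and the past, $(i,i')$ is uniform on $w_h^{-1}(z)\times {w_h'}^{-1}(z')$. So the emission law depends only on $s$, and different states have disjoint supports. States for which this set is empty are omitted.

The total reward is at most
$$
\frac12+\frac89\sum_{h\ge2}\Delta_h=\frac12+\frac89\cdot\frac1{10(\gamma-1)}<1.
$$
Finally, given the past, $(i,i')$ is uniform, and each value of $b$ has conditional probability between $1/20$ and $19/20$. ∎

### A.2 The optimal value function

Let $V_0=\frac14+\frac49\sum_{h=2}^H\Delta_h$.

**Lemma 3.** There are numbers $B_h$, independent of the keys, such that in layer $h$
$$
Q^\star_s(x,a)=B_h+\Delta_{h+1}\Lambda(s,a).\tag{2}
$$
Moreover, $V^\star\ge V_0+1/10$.

*Proof.* First we maximize $\Lambda$ over actions. If $b=\chi(z)$, the action $(z,z')$ attains the maximum $7/5$. Otherwise, $\chi(c)=b$ is equivalent to $\chi(zc)=-1$, and the maximum is $7\beta/5$.

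The event $b=\chi(z)$ has probability $19/20$ when $\sigma_h=+1$, and $1/20$ when $\sigma_h=-1$. Let $V_h^+$ and $V_h^-$ be the means of $V^\star(s_h)$ in these two cases. If (2) holds in layer $h$, then $V_h^\pm$ are independent of the keys, and
$$
V_h^+-V_h^-=\frac9{10}\cdot\frac75(1-\beta)\,\Delta_{h+1}=\Delta_h,\qquad V_h^-\ge B_h.\tag{3}
$$

Equation (2) holds in layer $H$ with $B_H=1/4$. Suppose it holds in layer $h+1$. By (3) and then (1), in layer $h$ we have
$$
\begin{aligned}
Q^\star_s(x,a)&=\frac49\Delta_{h+1}+\frac25\Delta_{h+1}\,g\psi+V^-_{h+1}+\lambda\Delta_{h+1}\\
&=\Big(\frac49\Delta_{h+1}+V^-_{h+1}\Big)+\Delta_{h+1}\Lambda.
\end{aligned}
$$
This proves (2), with $B_h=\frac49\Delta_{h+1}+V_{h+1}^-\ge\frac49\Delta_{h+1}+B_{h+1}$. Consequently $B_1\ge V_0$, and $V^\star=V_1^+\ge B_1+\Delta_1\ge V_0+1/10$. ∎

The parity $\psi$ has degree $k$, but it has cancelled from (2). What remains has degree $O(\sqrt k)$.

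**Lemma 4.** The instances are linear, with a feature map that does not depend on the keys. The dimension satisfies $m\le d\le(2km)^{10\sqrt k}$, and $\theta_h\in\{\pm1\}^d$.

*Proof.* Fix $h$, $b$ and $a$, and regard the right side of (2) as a function $F(z,z')$. It does not depend on the keys. It is nonnegative and at most $B_h+\frac75\Delta_{h+1}$. That number is a value of $Q^\star$ attained with positive probability, so it is at most $1$.

The function $F$ has degree at most $2\ell$ in each of $z$ and $z'$, so its Fourier expansion is
$$
F(z,z')=\sum_{|S|,|S'|\le2\ell}\hat F(S,S')\prod_{t\in S}z_t\prod_{t\in S'}z'_t.
$$

Use one coordinate for each tuple $(S,\iota,S',\iota')$, where $S,S'\subseteq[k]$ have size at most $2\ell$, $\iota\in[m]^S$ and $\iota'\in[m]^{S'}$. For $x=(h,i,i',b)$, define
$$
\begin{aligned}
\phi(x,a)_{S,\iota,S',\iota'}&=\hat F(S,S')\,\mathbb 1[\iota=i_S,\ \iota'=i'_{S'}],\\
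(\theta_h)_{S,\iota,S',\iota'}&=\prod_{t\in S}w_h^t(\iota_t)\prod_{t\in S'}(w'_h)^t(\iota'_t).
\end{aligned}
$$
Then $\langle\theta_h,\phi(x,a)\rangle=F(w_h(i),w_h'(i'))=Q^\star_s(x,a)$. Parseval's identity gives $\|\phi(x,a)\|_2^2=\sum\hat F(S,S')^2\le1$.

The number of coordinates is at least $m$ and at most $(km+1)^{4\ell}$. Since $4\ell\le10\sqrt k$, the claim follows. ∎

### A.3 Proof of Theorem 1

Lemmas 2 and 4 establish everything except property 2. All numbers in the construction are rationals with $\mathrm{poly}(k,H)$ bits. So the features and the simulations below can be computed in the stated time.

**Step 1: a test for the null process.** In the *null process*, observations are uniform, each $\xi$ is a fair sign, and the last reward is uniform on $\{0,1/2\}$. All of these are independent. The expected return is $V_0$ whatever the actions.

Consider the following test. Run the learner, run its output policy for $4000$ more episodes, and accept if the average return is at least $V_0+1/40$. Reject if a time or episode budget is exceeded.

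By Hoeffding's inequality, the average deviates from its mean by $1/40$ in a given direction with probability at most $e^{-5}<0.01$. The test therefore accepts the null process with probability at most $0.01$. By Lemma 3, it accepts every real instance with probability at least $\frac23\cdot0.99=0.66$.

**Step 2: hybrids.** An episode reveals the $2H$ items $x_1,r_1,\dots,x_H,r_H$. For $0\le t\le2H$, define a process $\mathcal P_t$ as follows. All keys are drawn once, independently and uniformly from $\mathcal W$. In every episode, the first $t$ items are generated as in the real instance, and the rest as in the null process. Let $P_t$ be the probability that the test accepts $\mathcal P_t$. Then $P_{2H}-P_0\ge0.65$.

The processes $\mathcal P_{2H}$ and $\mathcal P_{2H-1}$ differ only in the last reward. They can be coupled to disagree with probability at most $2\Delta_{H+1}\cdot\frac75\le(5/6)^H$ per episode. By the hypothesis on $n$,
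$$
P_{2H-1}-P_0\ge0.65-\frac18\ge\frac12.\tag{4}
$$

**Step 3: simulating adjacent hybrids.** Fix $1\le t\le2H-1$. We give a simulation that uses one parity sample per episode. It produces $\mathcal P_t$ from planted samples with a uniform key, and $\mathcal P_{t-1}$ from null samples.

*Case $t=2h-1$.* Draw the keys of the layers before $h$. In each episode, run those layers exactly, obtaining $\sigma_h$. Take a sample $(i,y)$, draw a uniform $i'$, and show $x_h=(h,i,i',\sigma_hy)$. Generate all later items as in the null process.

If the samples are planted with key $w_h$, then $x_h$ has its real distribution. If they are null, then $x_h$ is uniform and independent of the past.

*Case $t=2h$, where $h<H$.* Draw the keys of the layers before $h$, and also $w_h$. In each episode, run the earlier layers and generate $i$, $z$ and $b$ exactly. Take a sample $(i',y)$ and show $x_h=(h,i,i',b)$.

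When the action $(c,c')$ arrives, compute $g$, which depends only on $z$, $b$ and $c$. With probability $g$ set $\xi=y\,\chi(c')$, and otherwise let $\xi$ be a fair sign. Pay the corresponding reward, and generate all later items as in the null process.

The label $y$ is not used before the action is chosen. So if the samples are planted with key $w_h'$, the conditional mean of $\xi$ is $\frac9{10}g\,\chi(z')\chi(c')=\frac9{10}g\psi$, as required. If they are null, then $\xi$ is fair and independent of the past.

Neither case needs the transition out of layer $h$, because the later items do not depend on it. This is why the unknown key is never required.

**Step 4: amplification.** Draw a uniform $w''\in\mathcal W$, and multiply the label of each sample $(i,y)$ by $\chi(w''(i))$. This makes any planted key uniform and preserves null samples. Then choose $t$ uniformly from $\{1,\dots,2H-1\}$ and run the test on the simulation from Step 3.

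By (4), for every key, this procedure accepts planted samples with probability at least $1/(4H)$ more than null samples.

Run it $O(H^2)$ times on fresh input samples, and equally often on null samples that we generate ourselves. Answer "planted" if the first acceptance frequency exceeds the second by more than $1/(8H)$. By Hoeffding's inequality, the answer is correct with probability at least $2/3$. We have used $O(H^2n)$ samples. ∎

### A.4 Proof of Corollary 1

In both parts take $H=(k\lceil\log_2m\rceil)^2$.

**(a)** Fix a large $k$. Suppose that for all large $m$, a polynomial-time successful learner uses
$$
n\le d^{\kappa\sqrt k/20}\le(2km)^{\kappa k/2}
$$
episodes. For large $m$, the condition on $n$ in Theorem 1 holds, and the $O(H^2n)$ samples number fewer than $m^{\kappa k}$. The running time is $\mathrm{poly}(m)$. This contradicts Hypothesis S.

A learner with running time $C(K,M)(dH)^c$ satisfies this episode bound for all large $m$, once $k$ is chosen with $\kappa\sqrt k/20>c+1$.

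**(b)** Pad the LPN dimension to $L=u^3$ by appending random coordinates on which the secret is zero. Take $k=u^2$ and $m=2^u$. Then $K$, $M$ and $d$ are all $2^{O(u^2)}$, and $H=u^6$.

A polynomial-time learner has $n,T\le2^{O(u^2)}$, so the condition on $n$ holds for large $u$. Theorem 1 then decides LPN in time $2^{O(u^2)}=2^{O(L^{2/3})}$, contradicting Hypothesis L. ∎

## Appendix B. The Full Analysis of the Algorithm

Write $\|\cdot\|_p$ for the $L^2(D_p)$ norm, and define
$$
e_{q,a}(x)=f^\star(x,a)-V^\star(q\circ a).
$$
By Assumptions 1 and 2, $e_{q,a}=\bar r_q(\cdot,a)$ almost everywhere under $D_q$.

### B.1 Guarantees for the subroutines

**Lemma 5 (Guarantee for Candidates).** With probability at least $1-2^{-R}$, the list $\text{Candidates}(p,q,a)$ contains a function $g$ with $\|g-e_{q,a}\|_p\le\eta$ and $\|g-e_{q,a}\|_q\le\eta$.

*Proof.* Follow $p$, play $a$, and continue optimally. The later return is independent of the current reward $r$ and has mean $V^\star(p\circ a)$. Since the total reward is at most $1$, we have $r+V^\star(p\circ a)\le1$ almost surely. The same holds for $q$.

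The offsets $u^\star=V^\star(p\circ a)$ and $v^\star=V^\star(q\circ a)$ would therefore give labels with conditional mean exactly $f^\star(x,a)$, whichever path was followed.

Take grid points $u,v$ within $1/(4n)$ of these offsets. Their sample can be coupled to agree entirely with the exactly labeled sample, except with probability $1/4$. So each repetition, with probability at least $1/2$, returns $\hat f$ satisfying
$$
\tfrac12\|\hat f(\cdot,a)-f^\star(\cdot,a)\|_p^2+\tfrac12\|\hat f(\cdot,a)-f^\star(\cdot,a)\|_q^2\le\alpha^2.
$$
For $g=\hat f(\cdot,a)-v$, both required norms are then at most $\sqrt2\,\alpha+1/(4n)\le2\alpha=\eta$. The $R$ repetitions are independent. ∎

To bound the work on every execution, abort if Learn is called more than $M$ times in one layer. There are then at most $MH$ calls to Learn, $M^2KH$ calls to Match, and $2M^2K^2H$ calls to Candidates. Each list has $(4n+1)^2R$ members. So the number of estimates is at most some $J=\mathrm{poly}(K,M,H,n,R)$.

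Every estimated quantity has absolute value at most $4$. Hence $O(\eta^{-4}\log(J/\delta))$ episodes make an estimate accurate to $\eta^2$, except with probability $\delta/(2J)$. These counts prove the time and episode bounds of Theorem 2.

Let $\mathcal E$ be the event that every estimate is accurate and every call to Candidates satisfies Lemma 5. Each call uses fresh data, so its failure bound holds conditionally on the past. A union bound gives $\Pr(\mathcal E)\ge1-\delta$. We assume $\mathcal E$ from now on.

**Lemma 6 (Reward estimates).** For each stored $q$ and each $a$, we have $\|\hat r_q(\cdot,a)-e_{q,a}\|_q\le2\eta$.

*Proof.* The squared prediction error of a candidate $g$ equals $\|g-e_{q,a}\|_q^2$ plus a term independent of $g$. Some candidate has $\|g-e_{q,a}\|_q^2\le\eta^2$, and all estimates have error at most $\eta^2$. The selected candidate therefore has squared distance at most $3\eta^2$. ∎

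Call a stored path $q$ *optimistic* if $U_q(a)\ge V^\star(q\circ a)$ for all $a$.

**Lemma 7 (Guarantee for Match).** If $p$ and $q$ reach the same state, then $\text{Match}(p,q)$ accepts. If $q$ is optimistic, and either $p=q$ or $\text{Match}(p,q)$ accepts, then
$$
V^\star(p)\le\mathbb E_qG_q+12K\eta,\qquad V(p,\pi_q)\ge V(q,\pi_q)-4\eta.\tag{5}
$$

*Proof.* If the states agree, each pair of estimates targets the same mean, so the test accepts.

Now let $q$ be optimistic. Since $f^\star(x,a)=e_{q,a}(x)+V^\star(q\circ a)$, every $x$ satisfies
$$
\max_af^\star(x,a)\le G_q(x)+\sum_a|e_{q,a}(x)-\hat r_q(x,a)|.\tag{6}
$$
If $p=q$, then (5) follows from (6) and Lemma 6.

Suppose instead that the test accepts. Then each pair of true means differs by at most $4\eta$. This already gives the second inequality in (5).

Fix $a$, and let $g$ be the candidate from Lemma 5. By Lemma 6, $\mathbb E_q|g-\hat r_q(\cdot,a)|\le3\eta$. Acceptance gives $\mathbb E_p|g-\hat r_q(\cdot,a)|\le7\eta$, and so
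$$
\mathbb E_p|e_{q,a}-\hat r_q(\cdot,a)|\le8\eta.
$$
Taking expectations in (6) under $D_p$ gives
$$
V^\star(p)\le\mathbb E_pG_q+8K\eta\le\mathbb E_qG_q+12K\eta.\qquad∎
$$

### B.2 Proof of Theorem 2

**The algorithm does not abort.** When Learn is called in some layer, all earlier calls in that layer have finished and stored their paths. The new path matched none of them. By Lemma 7, it reaches a different hidden state from each. So there are at most $M$ calls per layer.

**Every stored path is optimistic.** We use backward induction on the layer. The claim is immediate in layer $H$. In an earlier layer, $q_a$ is optimistic by induction, so Lemma 7 applies to the pair $(q\circ a,\,q_a)$. It gives
$$
\hat G_{q_a}+13K\eta\ \ge\ \mathbb E_{q_a}G_{q_a}+12K\eta\ \ge\ V^\star(q\circ a).
$$
Clipping preserves this inequality, because $V^\star(q\circ a)\le1$. The left side is nonnegative, so clipping can only decrease it.

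**The policies nearly attain their upper bounds.** Define $\mathrm{gap}(q)=\mathbb E_qG_q-V(q,\pi_q)$. In the last layer, Lemma 6 gives $\mathrm{gap}(q)\le2K\eta$. In an earlier layer, the second inequality in (5) gives
$$
U_q(a)\le\mathbb E_{q_a}G_{q_a}+14K\eta\le V(q\circ a,\pi_{q_a})+\mathrm{gap}(q_a)+18K\eta.
$$

Let $a(x)$ be the action chosen by $\pi_q$. Because transitions are deterministic,
$$
V(q,\pi_q)=\mathbb E_q\big[\bar r_q(x,a(x))+V(q\circ a(x),\pi_{q_{a(x)}})\big].
$$
Also, Lemma 6 gives $\mathbb E_q|\hat r_q(x,a(x))-\bar r_q(x,a(x))|\le2K\eta$. Combining these three facts,
$$
\mathrm{gap}(q)\le\max_a\mathrm{gap}(q_a)+20K\eta.
$$
Hence $\mathrm{gap}(\varnothing)\le20KH\eta$.

Finally, (6) and Lemma 6 give $V^\star\le\mathbb E_\varnothing G_\varnothing+2K\eta$. Therefore
$$
V^\star-V(\pi_\varnothing)\le22KH\eta=\epsilon.\qquad∎
$$
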